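\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{question}[definition]{Question}

\newenvironment{enum}
{\begin{enumerate}[label=\textup{(\roman*)},topsep=1pt,parsep=0pt,itemsep=1pt]}{\end{enumerate}}

\begin{document}

\title{\bf Sharp complexity of a non-convex Douglas-Rachford iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many Douglas-Rachford iterations are needed, in the worst case, to approach a point in the intersection of a sphere and a line. From distance $\varepsilon$ of the singular manifold the number is asymptotic to $\log(1/\varepsilon)/\Lambda$, and from distance $R$ of the origin it has order $R\log R$. In the plane, $\Lambda$ is an explicit function of the height of the line, discontinuous exactly at the rationals. In every higher dimension it is the minimum of that function and $\log 2$. Previous work \cite{Ben15,Gil16} established global convergence, but did not identify its cost.
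\end{abstract}

\section{Introduction}

The Douglas-Rachford method looks for a common point of two closed sets by reflecting in the first, reflecting in the second, and averaging the result with the current point. For intersecting convex sets it converges weakly~\cite{LM79}. The standard test case for non-convex sets, introduced by Borwein and Sims~\cite{BS11}, consists of the unit sphere $S$ of a real Hilbert space $X$ and a line
$$L:=\{ta+\alpha b\colon t\in\R\},$$
where $a,b$ are orthonormal. We assume throughout that $0<\alpha<1$, and we put
$$\beta:=\sqrt{1-\alpha^2},\qquad \delta:=1-\alpha,\qquad z^*:=\beta a+\alpha b\in S\cap L.$$

The hyperplane $H:=a^\perp$ is called the \emph{singular manifold}. We write a point of $X$ as $z=xa+v$ with $v\in H$, and $v=yb+w$ with $w\perp a,b$. With $\rho_n:=\|z_n\|$, the iteration $z_{n+1}=Tz_n$, $T:=\frac12(I+R_LR_S)$, reads
\begin{equation}\label{DR}
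x_{n+1}=\frac{x_n}{\rho_n},\qquad v_{n+1}=\alpha b+\Big(1-\frac1{\rho_n}\Big)v_n .
\end{equation}
By symmetry, among the starting points outside $H$ it is enough to consider those with $x_0>0$.

Borwein and Sims proved that $z^*$ attracts nearby points. Arag\'on Artacho and Borwein~\cite{AB13} obtained an explicit region of convergence in the plane for $\alpha=1/\sqrt2$. Their argument follows the iterates through seven regions, and breaks down in one of them, the quadrant
$$P_0:=\{(x,y)\colon y\le 0<x\},$$
where they report erratic behavior. They end with a dichotomy: the sequence converges unless it returns to $P_0$ infinitely often. Benoist~\cite{Ben15} then proved global convergence by means of a Lyapunov function, and Giladi~\cite{Gil16} deduced uniform and robust versions. We shall use the following form.

\begin{theorem}[{\cite{Ben15}, \cite[Section~1 and Theorem~2.3]{Gil16}}]\label{th:Benoist}
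If $X$ is finite-dimensional, then $T^nz\to z^*$ uniformly on compact subsets of the half-space $\{x>0\}$.
\end{theorem}

The erratic phase observed in~\cite{AB13} therefore always ends. This leaves a quantitative problem.

\begin{question}\label{question}
How long can the erratic phase last, and how many times can the iteration return to $P_0$?
\end{question}

Local linear convergence results, such as~\cite{HL13,Pha16}, apply only after this phase is over. Benoist's function decreases by a fixed amount outside any neighborhood of $z^*$ (see~\cite[Theorem~1.1]{Gil16}), from which one can extract a bound of $O(1+\log^+(1/x_0)+\|v_0\|^2)$ steps with an unspecified constant. We know of no better upper bound, and of no lower bound, in the literature. Our purpose is to answer Question~\ref{question} with the correct order of growth and the exact leading constant.

Some of the ingredients have precedents. Irregular dynamics inside $H$ were noted in~\cite{BS11}. The $2$-cycle behind the constant $\log 2$ appears, for a circle and a half-line or a point, in~\cite[Proposition~4.1]{ABT14}. Bauschke, Dao and Lindstrom~\cite{BDL19} showed that rationality decides whether the method cycles for a hyperplane and a doubleton. Finally, it is a well-known principle that repulsion from an invariant subspace is governed by the extreme transverse Lyapunov exponent, see e.g.~\cite{ABS96,Sch98}. Our main task is to compute that exponent over all orbits in $H$, without being able to describe these orbits when $\dim X\ge3$.

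\section{Complexity}

For $x_0>0$ and $r>0$, the number of iterations needed to reach accuracy $r$ is
$$N_r(z_0):=\min\{n\ge0\colon \|z_k-z^*\|\le r\text{ for all }k\ge n\}.$$
We measure the difficulty of a starting point by its \emph{depth}
$$D(z_0):=\log^+\frac1{x_0}+\frac{\|v_0\|+\alpha y_0}{1-\alpha^2}\,\log^+\|v_0\|,$$
where $\log^+t:=\log\max\{1,t\}$. Let
$$\lambda_0(\alpha):=-\frac12\int_{\alpha-1}^{\alpha+1}\log|y|\,dy=1-\frac{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)}2 .$$
If $\alpha$ is irrational, set $\lambda=\lambda(\alpha):=\lambda_0(\alpha)$. If $\alpha$ is rational, write $(1-\alpha)/2=p/q$ in lowest terms and set
\begin{equation}\label{lambda_rat}
\lambda=\lambda(\alpha):=-\frac1q\log\,\max_{0\le\tau\le1}\ \prod_{j=-p}^{q-p-1}\frac{2|j+\tau|}{q}.
\end{equation}
Lastly, define
$$\Lambda:=\begin{cases}\lambda(\alpha)&\text{if }\dim X=2,\\ \min\{\lambda(\alpha),\log2\}&\text{if }\dim X\ge3.\end{cases}$$
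We can now state the main result.

\begin{theorem}\label{th:main}
For every $\kappa>0$ there is a constant $C=C(\alpha,\kappa)$ such that
\begin{equation}\label{upper}
N_r(z_0)\le(1+\kappa)\frac{D(z_0)}{\Lambda}+\frac{\log r}{\log\alpha}+C
\end{equation}
whenever $x_0>0$ and $0<r<1$. Moreover, fix $r\in(0,\beta)$, and for $0<\varepsilon\le1$ and $R\ge2$ let
$$W(\varepsilon,R):=\sup\{N_r(z_0)\colon x_0\ge\varepsilon,\ \|v_0\|\le R\}.$$
Then we have the following:
\begin{enum}
\item for fixed $R$, one has $W(\varepsilon,R)\sim\Lambda^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$;
\item if $\Lambda=\lambda$, and in particular in the plane, then
$$W(\varepsilon,R)\sim\frac1\lambda\Big(\log\frac1\varepsilon+\frac{R\log R}{1-\alpha}\Big)\quad\text{as }R/\varepsilon\to\infty.$$
\end{enum}
\end{theorem}

For the height $\alpha=1/\sqrt2$ studied in~\cite{AB13}, one has $\lambda\approx0.7233>\log2$. The worst case in (i) thus costs about $1.382\log(1/\varepsilon)$ iterations in the plane, and about $1.443\log(1/\varepsilon)$ in any larger space. For irrational $\alpha$, the dimension matters precisely when $\alpha$ lies below the root $0.7401\ldots$ of $\lambda_0(\alpha)=\log2$.

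The proof starts from the identity $x_n=x_0/(\rho_0\cdots\rho_{n-1})$, which shows that the speed of escape from $H$ is decided by products of norms. We will bound these products first on the axis $\R b$, where the iteration is a rotation, and then on the rest of $H$. Next we will account for the approach from far away. Finally, we will exhibit starting points that attain the bounds.

A sequence~\eqref{DR} stays in the span of $a,b,w_0$, so from now on $X$ is $\R^2$ or $\R^3$. The letter $C$ denotes constants that depend only on $\alpha$ and on the parameters fixed in the statement at hand. We begin with the function $\lambda$.

\begin{proposition}\label{prop:lambda}
One has $\lambda(\alpha)>0$. If $(1-\alpha)/2=p/q$ in lowest terms, then
$$0<\lambda_0(\alpha)-\lambda(\alpha)\le\frac{\log(4q)}q .$$
Consequently, $\lambda$ is continuous at every irrational and discontinuous at every rational.
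\end{proposition}

\begin{proof}
The function $\lambda_0$ is continuous and decreases from $1$ to $1-\log2>0$. In the rational case, the logarithm of the product in~\eqref{lambda_rat} is a non-constant function of $\tau\in(0,1)$ with mean $-q\lambda_0$; whence $\lambda<\lambda_0$. The product is at most $(2/q)^qp!\,(q-p)!$. By the inequality
\begin{equation}\label{Stirling}
k!\le e\sqrt k\,(k/e)^k\qquad(k\ge1),
\end{equation}
this is at most $e^2\sqrt{p(q-p)}\,e^{-q\lambda_0}\le4q\,e^{-q\lambda_0}$. Since $q\ge3$, it is also at most $(2/q)^q(q-1)!\le2/q<1$, and so $\lambda>0$.
\end{proof}

For example, if $\alpha=1/2$ the product equals $s(2-s)/16$ with $s=\tau+\tau^2$. Hence $\lambda(1/2)=\log2\approx0.693$, while $\lambda_0(1/2)\approx0.869$.

In order to take limits we must let the iterates pass through the origin. By an \emph{orbit} we mean a sequence $(z_n)$ together with unit vectors $u_n$ such that $z_n=\rho_nu_n$ and
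\begin{equation}\label{orbit}
x_{n+1}=\langle u_n,a\rangle,\qquad v_{n+1}=v_n+\alpha b-P_Hu_n .
\end{equation}
This agrees with~\eqref{DR} when $z_n\ne0$. We say that a subspace $E\subseteq X$ \emph{has exponent} $\mu$ if, for all $R,\kappa>0$, there is $C$ such that every finite orbit $z_0,\dots,z_n$ in $E$ with all $\rho_k\le R$ satisfies
\begin{equation}\label{exponent}
\rho_0\cdots\rho_{n-1}\le Ce^{-(\mu-\kappa)n}.
\end{equation}
Such a bound automatically extends to a neighborhood of $E$.

\begin{lemma}\label{lem:near}
If $E$ has exponent $\mu$, then for all $R,\kappa>0$ there are $\eta,C>0$ such that~\eqref{exponent} holds for every finite orbit $z_0,\dots,z_n$ with $\rho_k\le R$ and $\operatorname{dist}(z_k,E)\le\eta$ for all $k$.
\end{lemma}

\begin{proof}
Using~\eqref{exponent} with $\kappa/2$, choose $\ell\ge1$ such that $\rho_0\cdots\rho_{\ell-1}<e^{-(\mu-\kappa)\ell}$ for all orbits $z_0,\dots,z_\ell$ in $E$ bounded by $R$. The tuples $(z_0,\dots,z_\ell,u_0,\dots,u_{\ell-1})$ that describe orbits in $X$ bounded by $R$ form a compact set, on which the product is continuous. Hence the strict inequality persists within some distance $\eta$ of $E$. Now cut a given orbit into blocks of $\ell$ steps and a shorter remainder.
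\end{proof}

We turn to orbits in $H$. Let $d_n:=|\rho_n-1|$ be the distance from $z_n$ to $S$. By~\eqref{orbit}, such an orbit has $u_n\in H$ and
\begin{equation}\label{inH}
v_{n+1}=\alpha b+(\rho_n-1)u_n,\qquad\|v_{n+1}-\alpha b\|=d_n,\qquad\rho_{n+1}\le\alpha+d_n.
\end{equation}
Thus $\rho_n>1$ implies $\rho_{n+1}\le\rho_n-\delta$, while $\rho_n\le2$ implies that $v_{n+1}$ lies in
$$B:=\{v\in H\colon\|v-\alpha b\|\le1\}.$$
An orbit in $H$ bounded by $R$ therefore enters $B$ within $R/\delta+1$ steps and stays there. To find an exponent for a subspace of $H$, it suffices to consider orbits in $B$.

\begin{lemma}\label{lem:axis}
The axis $\R b$ has exponent $\lambda$.
\end{lemma}

\begin{proof}
Take an orbit in $B\cap\R b$. We may assume that $y_k\ne0$ for $k<n$, since otherwise the product in~\eqref{exponent} vanishes. Then
\begin{equation}\label{axis}
y_{k+1}=y_k+\alpha-\sgn y_k .
\end{equation}
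After one step, this is the rotation by $\alpha-1$ of the interval $J:=[\alpha-1,\alpha+1)$, regarded as $\R/2\mathbb Z$.

If $\alpha$ is irrational, choose a continuous $2$-periodic function $f$ with $f(y)\ge\log|y|$ on $J$ and mean at most $-\lambda+\kappa/2$. By Weyl's theorem, the averages of $f$ along the rotation converge uniformly to its mean, and~\eqref{exponent} follows. If $(1-\alpha)/2=p/q$, any $q$ consecutive points of the rotation form a set $\{2(j+\tau)/q\colon-p\le j<q-p\}$ with $0\le\tau<1$. The product of their absolute values is at most $e^{-q\lambda}$.
\end{proof}

Away from the axis we have no formula for the orbits, and we proceed differently. As long as $\rho_n\ne0$,
\begin{equation}\label{w}
\|w_{n+1}\|=\frac{d_n}{\rho_n}\|w_n\| .
\end{equation}
Between two moments when the orbit is far from the axis, the products $\prod\rho_n$ and $\prod d_n$ are therefore comparable, and we may estimate any weighted geometric mean of the two. Inside the sphere one has $\rho_nd_n\le1/4$, which is the source of $\log2$. The difficulty lies in the time spent outside.

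For an orbit in $B$, call an index $n$ \emph{outer} if $\rho_n>1$, and \emph{inner} otherwise. An \emph{excursion} is a block of $m\ge1$ consecutive outer indices together with an inner index at each end. We always relabel it as $0,1,\dots,m+1$. The key fact is that, along an excursion, the distances to the sphere obey a convexity constraint.

\begin{lemma}\label{lem:convex}
Distinct excursions of an orbit in $B$ are disjoint. Moreover, on an excursion, with $h:=(d_0-d_m)/m$, we have the following:
\begin{enum}
\item $h\ge\delta$ and $m\delta<d_0\le1$;
\item $h\ge d_m+d_{m+1}$, that is, $d_0\ge(m+1)d_m+md_{m+1}$;
\item $d_j\le d_m+(m-j)h$ and $d_j\le\big(1-\frac j{m+1}\big)d_0$ for $0\le j\le m$.
\end{enum}
\end{lemma}

\begin{proof}
By~\eqref{inH}, $d_{j+1}\le d_j-\delta$ for $0\le j<m$. As $d_m>0$, this gives (i), and also $\rho_0=1-d_0<\alpha$. On the other hand, $\|v_m-\alpha b\|\le1<\|v_m\|$ forces $y_m>0$, so that
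$$\rho_{m+1}\ge y_{m+1}=\alpha+d_my_m/\rho_m>\alpha.$$
Hence the last index of an excursion cannot be the first index of another one.

Put $\sigma_j:=d_j$ for $0\le j\le m$ and $\sigma_{m+1}:=-d_{m+1}$, so that $\rho_j=1+\sigma_j$ for $j\ge1$. For $1\le j\le m$, the triangle inequality and~\eqref{inH} yield
$$2\sigma_j+1=\|2v_j-u_j\|=\|(v_j-\alpha b)+v_{j+1}\|\le\sigma_{j-1}+1+\sigma_{j+1}.$$
The sequence $(\sigma_j)$ is thus convex. Its last decrement $d_m+d_{m+1}$ is at most the mean $h$ of the previous ones, which is (ii). Comparing $\sigma_j$ with the chords over $[0,m]$ and $[0,m+1]$ gives (iii).
\end{proof}

With this constraint we can bound the contribution of an excursion. Define
$$M:=\max\{1/2,\,e^{-\lambda_0(\alpha)}\},\qquad t:=\begin{cases}1/2&\text{if }\alpha\le4/5,\\1/3&\text{if }\alpha>4/5.\end{cases}$$

\begin{lemma}\label{lem:excursion}
For an orbit in $B$, every inner index satisfies $\rho_n^td_n^{1-t}\le M$, and every excursion satisfies
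\begin{equation}\label{block}
\prod_{j=0}^{m+1}\rho_j^td_j^{1-t}\le M^{m+2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\log2-\lambda_0(\alpha)$ is convex. At $\alpha=4/5$ its value exceeds $0.061$ and its derivative is $\log3$. Hence $\log(2M)\ge\max\{0,\,0.061+(\alpha-4/5)\log3\}$, and in particular
\begin{equation}\label{M}
\log(2M)\ge\tfrac14-\delta,\qquad M^3>0.15\ \text{ if }\alpha>\tfrac45,\qquad M^3>0.204\ \text{ if }\alpha>\tfrac9{10}.
\end{equation}
The claim for inner indices follows, since $\rho(1-\rho)\le1/4$ and $\rho(1-\rho)^2\le4/27<0.15$ on $[0,1]$.

Consider an excursion, and abbreviate $\sigma:=d_m$ and $s:=d_{m+1}$. Lemma~\ref{lem:convex}(ii) and the AM--GM inequality give
\begin{equation}\label{last}
\sigma s\le\frac{d_0^2}{4m(m+1)}.
\end{equation}

\emph{Suppose first that $\alpha\le4/5$.} Then $m\le4$ by Lemma~\ref{lem:convex}(i), and we must show that $\Pi:=\prod_{j=0}^{m+1}\rho_jd_j\le M^{2m+4}$. The last two indices contribute
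\begin{equation}\label{last2}
\sigma s(1+\sigma)(1-s)\le\frac{d_0^2}{4m(m+1)}.
\end{equation}
Indeed, if $\sigma\le s$ this follows from~\eqref{last}. If $\sigma>s$, put $A:=(m+\frac12)(\sigma+s)$. Then $A+\frac12(\sigma-s)\le d_0\le1$; whence
$$d_0^2\ge A^2+A(\sigma-s)\ge A^2(1+\sigma-s)\ge(2m+1)^2\sigma s(1+\sigma)(1-s).$$

For $m=1$, inequality~\eqref{last2} gives $\Pi\le(1-d_0)d_0^3/8\le27/2048<4^{-3}$. For $m=2$, Lemma~\ref{lem:convex}(iii) gives $\rho_1d_1\le\frac53\cdot\frac23d_0$, and so
$$\Pi\le\frac5{108}(1-d_0)d_0^4\le\frac5{108}\cdot\frac{256}{3125}=\frac{64}{16875}<4^{-4}.$$

Now let $m\in\{3,4\}$. We have $s\le h-\sigma\le1/3$, and $s(1-s)$ increases on $[0,1/2]$. By Lemma~\ref{lem:convex}(iii),
$$\Pi\le\Pi_m(\sigma,h):=(1-\sigma-mh)(h-\sigma)\prod_{i=0}^m(\sigma+ih)\prod_{i=-1}^{m-1}(1+\sigma+ih),$$
where $(\sigma,h)$ lies in the triangle with vertices $(0,0)$, $(0,\frac1m)$ and $(\frac1{m+1},\frac1{m+1})$. Put $k_3:=6$ and $k_4:=12$. Since $k_m\le2m+4$, $2M\ge1$ and $h\ge\delta$, it follows from~\eqref{M} that $(2m+4)\log(2M)\ge k_m(\frac14-h)$. It is therefore enough to check that
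$$G_m(\sigma,h):=\log\big(4^{m+2}\Pi_m(\sigma,h)\big)-k_m\big(\tfrac14-h\big)$$
is negative on the triangle. As $\Pi_m$ is a product of nonnegative affine functions, $G_m$ is concave and lies below each of its tangent planes. We use the following ones (decimals are rounded).
$$\begin{array}{c|c|c|c|c|c}
m&(\sigma,h)&4^{m+2}\Pi_m&G_m&\partial_\sigma G_m&\partial_hG_m\\ \hline
3&(1/8,1/4)&105\cdot9009/2^{20}&-0.1030&0.7839&0.1104\\
4&(1/10,1/5)&4^6\cdot945\cdot328185/10^{12}&-0.3607&1.9174&0.8197
\end{array}$$
At the three vertices, in the order listed, the first plane takes the values $-0.229$, $-0.192$, $-0.005$, and the second takes the values $-0.716$, $-0.511$, $-0.169$. All are negative, as required.

\emph{Suppose now that $\alpha>4/5$.} We must show that $Q:=\prod_{j=0}^{m+1}\rho_jd_j^2\le M^{3m+6}$. By Lemma~\ref{lem:convex}(iii), \eqref{last} and~\eqref{Stirling},
$$\prod_{j=0}^{m+1}d_j\le d_0^{m+2}\,\frac{(m+1)!}{4m\,(m+1)^{m+1}}\le d_0^{m+2}\,\frac{\sqrt{m+1}}{4m}\,e^{-m}.$$
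The mean of $d_1,\dots,d_m$ is at most $1/2$, again by Lemma~\ref{lem:convex}(iii), so $\rho_1\cdots\rho_{m+1}\le(3/2)^m$. Moreover, $\rho_0d_0^{2m+4}\le\rho_0e^{-(2m+4)\rho_0}\le1/(e(2m+4))$. Altogether,
$$Q\le\frac1{32e\,m^2}\Big(\frac3{2e^2}\Big)^m\le\frac{0.204^m}{86\,m^2},\qquad\text{and so}\qquad\frac Q{M^{3m+6}}\le\frac{(0.204/M^3)^m}{1.9\,m^2}.$$
If $m\ge10$, then $\alpha>9/10$ by Lemma~\ref{lem:convex}(i), and the last quotient is less than $1$ by~\eqref{M}. If $m\le9$, it is at most $1.36^m/(1.9\,m^2)$. This is a log-convex function of $m$ that is less than $1$ at $m=1$ and at $m=9$.
\end{proof}

Combining the estimates on and off the axis, we obtain an exponent for the whole singular manifold.

\begin{theorem}\label{th:H}
The singular manifold $H$ has exponent $\Lambda$.
\end{theorem}

\begin{proof}
If $\dim X=2$, this is Lemma~\ref{lem:axis}. Let $\dim X=3$, fix $\kappa>0$, and take an orbit $v_0,\dots,v_n$ in $B$. We may assume that $\rho_k\ne0$ for $k<n$. Let $\eta$ be given by Lemma~\ref{lem:near} for the axis, with $\mu=\lambda$ and $R=2$. If $\|w_k\|\le\eta$ for all $k$, we are done, because $\Lambda\le\lambda$.

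Otherwise, let $i$ and $j$ be the first and the last index with $\|w_k\|>\eta$. Lemma~\ref{lem:near} applies to the pieces of the orbit before $i$ and after $j$. Since $\rho_k\le2$, it gives
\begin{equation}\label{ends}
\prod_{k<i}\rho_k\prod_{j\le k<n}\rho_k\le Ce^{-(\lambda-\kappa)(n-(j-i))}.
\end{equation}
By~\eqref{w}, $\prod_{k=i}^{j-1}(d_k/\rho_k)=\|w_j\|/\|w_i\|\ge\eta$; whence
$$\prod_{k=i}^{j-1}\rho_k\le\eta^{t-1}\prod_{k=i}^{j-1}\rho_k^td_k^{1-t}.$$
Split $\{i,\dots,j-1\}$ into the excursions it contains, the remaining inner indices, and at most two runs of outer indices at its ends. Each such run has fewer than $1/\delta$ indices, and each of these contributes a factor of at most $2\le4M$. Lemma~\ref{lem:excursion} now shows that
$$\prod_{k=i}^{j-1}\rho_k\le\eta^{t-1}4^{2/\delta}M^{j-i}.$$
Since $\lambda\le\lambda_0$, we have $M\le e^{-\Lambda}$, and multiplying by~\eqref{ends} completes the proof.
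\end{proof}

A distant starting point reaches a bounded region in a number of steps proportional to its distance. Each of these steps, however, divides $x_n$ by a large number. The next lemma shows that the depth bounds how close to $H$ the sequence is when it arrives.

\begin{lemma}\label{lem:far}
For every $\kappa\in(0,1)$ there are $R_1,C$ with the following property. If $x_0>0$, there is $n_1\ge1$ such that $\rho_n\le R_1$ for all $n\ge n_1$, and
$$n_1\le\kappa D(z_0)+C,\qquad\log(1/x_{n_1})\le(1+\kappa)D(z_0)+C.$$
\end{lemma}

\begin{proof}
Let $\varphi(v):=\|v\|+\alpha\langle v,b\rangle$, so that $\delta\|v\|\le\varphi(v)\le2\|v\|$. The step $\Delta_n:=v_{n+1}-v_n=\alpha b-v_n/\rho_n$ has norm at most $2$, so $\varphi(v_{n+1})\le\varphi(v_n)+4$ for all $n$. For $n\ge1$ one has $0<x_n\le1$. If also $v_n\ne0$, the inequality $\|v_{n+1}\|\le\|v_n\|+(\langle\Delta_n,v_n\rangle+2)/\|v_n\|$ gives
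\begin{align*}
\varphi(v_{n+1})-\varphi(v_n)&\le-\beta^2+\Big(1-\frac{\|v_n\|}{\rho_n}\Big)\Big(1+\frac{\alpha y_n}{\|v_n\|}\Big)+\frac2{\|v_n\|}\le-\beta^2+\frac4{\|v_n\|}.
\end{align*}
Choose $\Phi$ so large that the right-hand side is at most $-\beta^2/(1+\kappa/2)$ whenever $\varphi(v_n)>\Phi$. Let $n_1$ be the first $n\ge1$ with $\varphi(v_n)\le\Phi$. Then $\varphi(v_n)\le\Phi+4$ for all $n\ge n_1$, which provides $R_1$, and
$$n_1\le2+(1+\kappa/2)\,\frac{\varphi(v_0)+4}{\beta^2}.$$
For $1\le n<n_1$ we have $\rho_n\le A:=1+(2\|v_0\|+4)/\delta$. Moreover, $x_1\ge x_0/(x_0+\|v_0\|)\ge\min\{1,x_0\}/A$. Thus
$$\log(1/x_{n_1})\le\log^+(1/x_0)+n_1\log A.$$
Both claims follow, since $\log A\sim\log\|v_0\|$ and $\varphi(v_0)\to\infty$ as $\|v_0\|\to\infty$.
\end{proof}

It remains to find starting points for which the iteration is as slow as these estimates allow. Call $y^*\in\R$ \emph{slow} if the sequence $(\hat y_k)$ generated by~\eqref{axis} from $\hat y_0=y^*$ satisfies
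$$\inf_{k\ge0}\,(k+1)^{3/2}|\hat y_k|>0\qquad\text{and}\qquad\frac1n\sum_{k<n}\log|\hat y_k|\to-\lambda .$$
If $\alpha$ is irrational, almost every point of $J$ is slow, by the Borel--Cantelli lemma and Birkhoff's ergodic theorem. So is almost every real number, since~\eqref{axis} carries any point into $J$ by finitely many translations. If $\alpha$ is rational and $\tau$ attains the maximum in~\eqref{lambda_rat}, then $0<\tau<1$ and the periodic point $2\tau/q$ is slow. In either case there is a slow point in $(0,2)$.

\begin{lemma}\label{lem:slow}
Let $y^*$ be slow and $0<r<\beta$. Consider the starting points with $w_0=0$, $0<x_0\le1$ and $y_0=y^*+K(\sgn y^*-\alpha)$ for some integer $K\ge0$. For these points,
$$N_r(z_0)\ge(1-o(1))\,D(z_0)/\lambda\quad\text{as }D(z_0)\to\infty .$$
\end{lemma}

\begin{proof}
Write $D:=D(z_0)$ and $\gamma:=1-\alpha\sgn y^*$. Let $(\hat y_k)$ be generated by~\eqref{axis} from $\hat y_0=y_0$, so that $\hat y_K=y^*$ and $|\hat y_k|=|y^*|+(K-k)\gamma$ for $k\le K$. Put $\xi_n:=x_0/\prod_{k<n}|\hat y_k|$. From the definition of $D$ and Stirling's formula,
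\begin{equation}\label{DK}
D=\log(1/x_0)+K\log(K+1)+O(K+1),\qquad\log\xi_K=-D+O(K+1).
\end{equation}
In particular, $K=o(D)$.

Fix $\kappa\in(0,1)$, and let $n^*:=\lfloor(1-\kappa)D/\lambda\rfloor$ and $\theta:=\kappa\lambda/4$. Since $y^*$ is slow, we have $\log\xi_n=-D+\lambda n+o(D)$ uniformly for $K\le n\le n^*$. Hence, for large $D$, one has $K\le n^*$ and
\begin{equation}\label{late}
\xi_ne^{\theta n}\le e^{-\kappa D/2}\qquad(K\le n\le n^*).
\end{equation}
For $1\le n\le K$ we have instead $\xi_n\le x_0/(K\gamma^n(n-1)!)$. Therefore
$$\Sigma:=\sum_{n=1}^{n^*}\xi_n^2e^{2\theta n}=O\Big(\frac{x_0^2}{(K+1)^2}\Big)+n^*e^{-\kappa D}=O(D^{-7/4}),$$
because $D=O\big(((K+1)/x_0)^{8/7}\big)$ by~\eqref{DK}. On the other hand, $|\hat y_n|$ is at least a positive multiple of $D^{-3/2}$ for $n\le n^*$. Thus, for large $D$,
\begin{equation}\label{Sigma}
\Sigma\le(1-e^{-\theta})\min_{n\le n^*}|\hat y_n| .
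\end{equation}

We claim that $y_n/\hat y_n\ge e^{-\theta}$ for all $n\le n^*$. This is clear for $n=0$; assume it for all indices below $n$. Then $\rho_k\ge e^{-\theta}|\hat y_k|$ for $k<n$, and so $x_k\le\xi_ke^{\theta k}$ for $k\le n$. In the plane spanned by $a$ and $b$, the iteration~\eqref{DR} gives
\begin{equation}\label{plane}
y_{k+1}=y_k+\alpha-(\sgn y_k)\sqrt{1-x_{k+1}^2}.
\end{equation}
Since $y_k$ and $\hat y_k$ have the same sign for $k<n$, we get $|y_n-\hat y_n|\le\sum_{k=1}^nx_k^2\le\Sigma$, and~\eqref{Sigma} proves the claim.

By~\eqref{late}, it follows that $x_{n^*}\le e^{-\kappa D/2}<\beta-r$ for large $D$. Hence $N_r(z_0)>n^*$, and $\kappa$ was arbitrary.
\end{proof}

In three dimensions there is a second way to delay the iteration, which is to start next to the $2$-cycle of~\cite[Proposition~4.1]{ABT14}.

\begin{lemma}\label{lem:cycle}
Let $c$ be a unit vector orthogonal to $a$ and $b$, let $p_\pm:=\frac12(\alpha b\pm\beta c)$, and let $0<r<\beta$. Then
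$$N_r(\varepsilon a+p_+)\ge(1-o(1))\,\frac{\log(1/\varepsilon)}{\log2}\quad\text{as }\varepsilon\to0.$$
\end{lemma}

\begin{proof}
The map $F(v):=\alpha b+v-v/\|v\|$ of $H\setminus\{0\}$ interchanges $p_+$ and $p_-$, which have norm $1/2$. Its derivative at $p_\pm$ is the isometry $8p_\pm p_\pm^{\top}-I$. Take $\eta\in(0,\beta-r)$ so small that $\eta+3\eta^2\le1/6$ and $F$ is $\frac32$-Lipschitz on the balls of radius $3\eta^2$ around $p_\pm$.

Let $\varepsilon<\eta$, let $n'$ be the first index with $x_{n'}>\eta$, and put $\omega_n:=\|v_n-F^n(p_+)\|$. We show by induction that $\omega_n\le3x_n^2$ for $n\le n'$. We have $\omega_0=0$. If the bound holds for some $n<n'$, then
\begin{equation}\label{half}
\tfrac12-3\eta^2\le\rho_n\le\tfrac12+3\eta^2+\eta\le\tfrac23,
\end{equation}
and so $x_n\le\frac23x_{n+1}$. Moreover, $\|v_{n+1}-F(v_n)\|=1-\|v_n\|/\rho_n=1-\sqrt{1-x_{n+1}^2}\le x_{n+1}^2$. Hence
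$$\omega_{n+1}\le\tfrac32\cdot3x_n^2+x_{n+1}^2\le3x_{n+1}^2 .$$

By~\eqref{half}, $\eta<x_{n'}\le\varepsilon(\frac12-3\eta^2)^{-n'}$. Also $N_r(\varepsilon a+p_+)\ge n'$, because $x_{n'-1}<\beta-r$. Let $\varepsilon\to0$ and then $\eta\to0$.
\end{proof}

All the pieces of the main theorem are now in place.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first record the speed of the final approach. The derivative of $T$ at $z^*$ is
$$\alpha\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}$$
on the span of $a,b$ and zero on its orthogonal complement, so it has norm $\alpha$. Thus $\|Tz-z^*\|\le\alpha\|z-z^*\|(1+C\|z-z^*\|)$ near $z^*$. Starting close to $z^*$, the errors decrease geometrically, and so the product of the factors in parentheses stays bounded. Together with Theorem~\ref{th:Benoist}, this shows that on each compact subset of $\{x>0\}$ there is a uniform bound
\begin{equation}\label{local}
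\|T^nz-z^*\|\le C\alpha^n .
\end{equation}

\emph{To prove~\eqref{upper}}, let $0<\kappa<\Lambda$, and take $R_1$ and $n_1$ from Lemma~\ref{lem:far}. Theorem~\ref{th:H} and Lemma~\ref{lem:near} provide $\eta>0$ for $E=H$ and $R=R_1$, and we may take $\eta$ as small as we like. Let $n_2$ be the first index $n\ge n_1$ with $x_n>\eta$. For $n_1\le n<n_2$,
$$1\ge x_n=\frac{x_{n_1}}{\rho_{n_1}\cdots\rho_{n-1}}\ge C^{-1}x_{n_1}e^{(\Lambda-\kappa)(n-n_1)}.$$
By Lemma~\ref{lem:far}, it follows that
\begin{equation}\label{n2}
n_2\le\Big(\kappa+\frac{1+\kappa}{\Lambda-\kappa}\Big)D(z_0)+C.
\end{equation}
The point $z_{n_2}$ lies in the compact set $\{x\ge\eta,\ \|z\|\le R_1\}$, so~\eqref{local} gives $N_r(z_0)\le n_2+\log r/\log\alpha+C$. The coefficient in~\eqref{n2} tends to $1/\Lambda$ as $\kappa\to0$, and~\eqref{upper} follows.

\emph{To prove (i) and (ii)}, observe that every starting point in the definition of $W(\varepsilon,R)$ has depth at most
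$$D^*:=\log(1/\varepsilon)+R\log R/\delta.$$
The upper bounds therefore follow from~\eqref{upper}. For the lower bounds, pick a slow point $y^*\in(0,2)$ and let $K:=\lfloor(R-y^*)/\delta\rfloor$. The point $\varepsilon a+(y^*+K\delta)b$ is admissible and has depth $D^*-O(\log R)$, so Lemma~\ref{lem:slow} gives
\begin{equation}\label{lower}
W(\varepsilon,R)\ge(1-o(1))\,D^*/\lambda\quad\text{as }R/\varepsilon\to\infty.
\end{equation}
This proves (ii), and also (i) when $\Lambda=\lambda$. In the remaining case $\dim X\ge3$ and $\Lambda=\log2$, and (i) follows from Lemma~\ref{lem:cycle}.
\end{proof}

\begin{remark}
In the plane, with $\alpha$ irrational, the worst case is also the typical one. By~\eqref{upper} and Lemma~\ref{lem:slow}, for $0<r<\beta$ and almost every $y>0$ one has
$$N_r(x_0,y)\sim\frac{\log(1/x_0)}{\lambda}\quad(x_0\to0),\qquad N_r(1,y+K\delta)\sim\frac{K\log K}\lambda\quad(K\to\infty).$$
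The effect is visible from moderate distances. For $\alpha=1/\sqrt2$ and $z_0=(1,100)$, the inequality $y_{n+1}\ge y_n-\delta$ gives $\log(1/x_{338})\ge\delta^{-1}\int_{1.01}^{100}\log y\,dy$. Thus $x_{338}<10^{-500}$, far below the smallest positive double-precision number.
\end{remark}

\begin{remark}
If $\dim X\ge3$ and $\lambda>\log2$, then~\eqref{upper} and~\eqref{lower} still show that $W(\varepsilon,R)$ has order $D^*$. As $R\to\infty$, however, they only locate the leading constant between $1/\lambda$ and $1/\log2$, and we have not determined it in that regime. We also note that the additive constant in~\eqref{upper} comes from compactness and is not explicit.
\end{remark}

We close with the second half of Question~\ref{question}, which turns the dichotomy of~\cite{AB13} into a count.

\begin{corollary}\label{cor:visits}
Let $\dim X=2$ and $0<r<\beta$, and let $V(z_0)$ be the number of indices $n$ with $z_n\in P_0$. Then
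$$V(z_0)=\frac{1-\alpha}2\,N_r(z_0)+o(D(z_0))\quad\text{as }D(z_0)\to\infty .$$
Consequently, for $0<\varepsilon\le1$ and $R\ge2$, as $R/\varepsilon\to\infty$,
$$\sup\{V(z_0)\colon x_0\ge\varepsilon,\ |y_0|\le R\}\sim\frac{(1-\alpha)\log(1/\varepsilon)+R\log R}{2\lambda(\alpha)} .$$
\end{corollary}

\begin{proof}
Let $0<\kappa<\Lambda/2$, and take $n_1,n_2$ as in the proof of Theorem~\ref{th:main}, with $\eta<\min\{\kappa,\beta-r\}$. Put $\ell:=n_2-n_1$. If $\ell>0$ then $x_{n_2-1}<\beta-r$, so in all cases $\ell\le N_r(z_0)\le n_2+C$.

Let $V'$ count the visits to $P_0$ with $n_1\le n<n_2$. By~\eqref{local}, at most $C$ visits occur later, so $V'\le V(z_0)\le V'+n_1+C$. By~\eqref{plane}, for $n_1\le n<n_2$ the increment $y_{n+1}-y_n$ equals $\alpha+1$ if $z_n\in P_0$ and $\alpha-1$ otherwise, up to an error of at most $x_{n+1}^2$. (If $y_n=0$, then $x_{n+1}=1$.) Summing these increments, we obtain
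$$|2V'-\delta\ell|\le2R_1+1+\eta^2\ell .$$
Lemma~\ref{lem:far} and~\eqref{n2} now give $|V(z_0)-\delta N_r(z_0)/2|\le C'\kappa D(z_0)+C$, where $C'$ depends only on $\alpha$. Since $\kappa$ is arbitrary, the first assertion follows. The second is then a consequence of Theorem~\ref{th:main}(ii).
\end{proof}

For $\alpha=1/\sqrt2$, the largest possible number of visits to $P_0$ is thus asymptotically about $0.2025\log(1/\varepsilon)+0.6912\,R\log R$.

\end{document}
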